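# Optimal Goal-Reaching in Stochastic Environments via Convex Quasimetric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasimetric Reinforcement Learning (QRL) learns optimal goal-reaching values by maximizing a quasimetric under one local constraint per transition. Its recovery theorem requires deterministic dynamics and a constraint that holds at every transition. We remove both requirements by imposing the constraint, in mean square, at the *expected next latent*. A constraint of this kind is valid in all MDPs if and only if the latent quasimetric is convex in its first argument. We bound the recovery error through occupancies averaged over goals, and compute it exactly on finite MDPs. From $n$ transitions, the statistical error is $O(B\sqrt{K\log N/n})$. Here $B$ bounds a latent step, $K$ measures goal-averaged coverage, and $N$ is the size of the model classes. This rate is minimax optimal and has no further dependence on the number of states, goals or latent dimensions. We also give guarantees for Q-functions and policies.

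## 1. Introduction

A goal-reaching agent needs the optimal cost $d^*(s,g)=-V^*(s;g)$ from each state to each goal. Dynamic programming describes this function by a separate Bellman equation for every goal. These equations are related, since $d^*$ obeys the triangle inequality.

Wang, Torralba, Isola and Zhang (2023) built QRL on this relation. QRL maximizes a quasimetric $d$ while keeping $d(s,s')$ below the cost of each transition $s\to s'$. The constraint mentions no goal. Their function approximation theorem assumes deterministic dynamics, a universal model family, and a violation of at most $\epsilon$ at *every* transition. It concludes that
$$(1+\epsilon)d^*-\sqrt\epsilon\le d\le(1+\epsilon)d^*$$
at a random pair, with probability $1-O(\sqrt\epsilon\,\mathbb E d^*)$.

Determinism is essential to that result. If the only action leading to a goal costs $1$ and succeeds with probability $1/100$, the constraint forces a distance of about $1$ where the true cost is at least $100$. The theorem also does not cover the mean-square constraint used in the algorithm, or finite data. Later work handles randomness by returning to a Bellman backup for each goal, and proves convergence for exact operators under full coverage (Myers et al., 2025).

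We show that a goal-free constraint suffices in stochastic environments. It should bound the distance from the current latent to the *mean* next latent. Our contributions are the following.

- We prove that this constraint is sound exactly for convex quasimetric heads, and that such heads can represent $d^*$. With $b$ successors per action, the worst-case latent dimension is exactly $2b$ (Section 2).
- Our main theorem extends the QRL guarantee to stochastic dynamics, mean-square constraints and non-universal families. On finite MDPs it gives the exact error (Section 3.1).
- We prove a finite-sample bound and a matching minimax lower bound (Section 3.2).
- We exhibit an exponential gap between this constraint and Bellman constraints averaged over independent goals (Section 3.3).
- We extend the guarantees to Q-functions and regularized policies, a step Wang et al. left open (Section 3.4).

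## 2. Stochastic Value Functions are Convex Quasimetrics

### 2.1 Goal-Reaching Reinforcement Learning

An MDP has standard Borel state and action spaces $\mathcal S,\mathcal A$, a transition kernel $P$, and a bounded cost $c(s,a)\ge0$. Write $Ph(s,a)=\mathbb E[h(s')\mid s,a]$ and $x_+=\max(x,0)$. Policies may use the goal, the history and private randomness. With $\tau$ the hitting time of $g$, let
$$d^\pi(s,g)=\mathbb E^\pi\sum_{t<\tau}c(s_t,a_t),\qquad d^*(s,g)=\inf_{\pi:\ \mathbb E^\pi\tau<\infty}d^\pi(s,g).$$
We assume that $d^*$ is bounded and universally measurable, and that it satisfies the Bellman inequality
$$d^*(s,g)\le c(s,a)+\mathbb E[d^*(s',g)\mid s,a].\tag{1}$$
This is automatic if some policy has bounded expected hitting times. Indeed, one applies the optimality equation for nonnegative costs (Bertsekas and Shreve, 1978, Chapter 9) to $c+\kappa$ and lets $\kappa\downarrow0$.

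### 2.2 Soundness-Convexity Equivalence

A *quasimetric* is a nonnegative function that vanishes on the diagonal and obeys the triangle inequality. A *model* $\theta=(f,q)$ consists of a bounded measurable encoder $f:\mathcal S\to\mathbb R^k$ and a continuous quasimetric $q$ on $\mathbb R^k$, called the *head*. Its distance and its *violation* are
$$d_\theta(s,g)=q(f(s),f(g)),\qquad v_\theta(s,a)=\big(q(f(s),Pf(s,a))-c(s,a)\big)_+ .$$
Under deterministic dynamics, $v_\theta=(d_\theta(s,s')-c)_+$, which is the quantity QRL constrains.

Call a head **convex** if $q(\cdot,y)$ is convex for every $y$. Call it **sound** if, for every MDP and every encoder, $v_\theta\equiv0$ implies $d_\theta\le d^*$.

**Theorem 1 (Soundness-Convexity Equivalence).** *A head is sound if and only if it is convex.*

Proofs of all theorems are in Appendix B.

**Which heads are convex?** Asymmetric norms of $z-y$ are convex (Pitis et al., 2020). They include the *max head* $q(z,y)=\max_j(z_j-y_j)_+$ and the final layer of MRN (Liu et al., 2023). Any nonlinear projector must be counted as part of $f$.

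The IQE head (Wang and Isola, 2022) used by QRL is not convex. Each of its components is the length of $\bigcup_j[z_j,\max(z_j,y_j)]$. For $y=(1,3)$ and $z=(0,0),(0,1),(0,2)$, these lengths are $3,3,2$.

### 2.3 Convex Models Represent Optimal Values

Call a model **exact** if $v_\theta\equiv0$ and $d_\theta=d^*$.

**Theorem 2 (Representation).**

*(a) Given goals $g_1,\dots,g_k$, take the max head and $f(s)=(d^*(s,g_j))_{j\le k}$. Then $v_\theta\equiv0$ and $d_\theta(\cdot,g_j)=d^*(\cdot,g_j)$ for all $j$. If $\mathcal S$ is a compact metric space and $d^*$ is continuous, then for any $\eta>0$ the goals can be chosen so that $d^*-\eta\le d_\theta\le d^*$. Perturbing the coordinates of $f$ uniformly by at most $\beta$ changes $d_\theta$ and $v_\theta$ by at most $2\beta$.*

*(b) If $\mathcal S$ is finite and every state-action pair has at most $b$ successors, there is an exact model with a convex head and $k=2b$. For every $b$, some such MDP with a compact action space has no exact model with a convex head and $k<2b$.*

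## 3. Convex Quasimetric Reinforcement Learning

Let $\rho$ be a distribution of state-goal pairs and $\mu$ a distribution of state-action pairs. Given a model family $\Theta$, *Convex QRL* solves
$$\max_{\theta\in\Theta}\ \mathbb E_\rho\, d_\theta(s,g)\qquad\text{subject to}\qquad\|v_\theta\|\le\epsilon.\tag{2}$$
The norm is either the supremum norm (the *pointwise* constraint) or the $L^2(\mu)$ norm (the *mean-square* constraint).

### 3.1 Convex QRL Learns the Optimal Value Function

**Drift and noise.** Split a latent step into a drift from $f(s)$ to $Pf(s,a)$ and a mean-zero fluctuation.

- **Locally**, the drift reduces the distance to any goal by at most $c+v_\theta$, by the triangle inequality. The fluctuation cannot reduce it on average, by convexity.
- **Globally**, $d_\theta(s,g)$ is therefore at most the cost of any policy plus the violations it meets on the way. Since $v_\theta$ does not involve the goal, the average of these violations depends only on the total traffic through each state-action pair.

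Define the *flow* and the *suboptimality* of a policy by
$$\nu_\pi(\cdot)=\mathbb E_{(s,g)\sim\rho}\,\mathbb E^\pi\sum_{t<\tau}\mathbf 1\{(s_t,a_t)\in\cdot\},\qquad\Delta_\pi=\mathbb E_\rho[d^\pi-d^*].$$
The *energy* of the policy is $K_\pi=\mathbb E_\mu(d\nu_\pi/d\mu)^2$, or $\infty$ if there is no density. Let $\|\nu_\pi\|_*$ be $\sqrt{K_\pi}$ for the mean-square constraint, and the total mass of $\nu_\pi$ for the pointwise constraint. Set
$$\Psi(\epsilon)=\inf_{\pi:\ \|\nu_\pi\|_*<\infty}\big\{\Delta_\pi+\epsilon\|\nu_\pi\|_*\big\}.\tag{3}$$
In the mean-square case, $\Psi(\epsilon)\le\epsilon\sqrt K$ as soon as *one* optimal policy has energy at most $K$.

#### 3.1.1 Theoretical Guarantees

**Theorem 3 (Function Approximation).** *Let the heads in $\Theta$ be convex, or let them be arbitrary and the dynamics deterministic.*

*(a) If $\hat\theta$ is feasible for (2) and $\mathbb E_\rho d_{\hat\theta}\ge\mathbb E_\rho d^*-\eta$, then*
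$$\mathbb E_\rho|d_{\hat\theta}-d^*|\le2\Psi(\epsilon)+\eta.$$

*(b) If in addition the constraint is pointwise and $c\ge1$, then $d_{\hat\theta}\le(1+\epsilon)d^*$ everywhere, and for all $t>0$,*
$$\mathbb P_\rho\big[d_{\hat\theta}<(1+\epsilon)d^*-t\big]\le\frac{\epsilon\,\mathbb E_\rho d^*+\eta}{t}.$$

*(c) Let $\mathcal S$ and $\mathcal A$ be finite, let $\mu$ have full support, and let $\Theta$ contain all max-head models with $k=|\mathcal S|$. Then (2) has a solution, and every solution satisfies*
$$\mathbb E_\rho|d_{\hat\theta}-d^*|=\Psi(\epsilon).$$
*As $\epsilon\downarrow0$, $\Psi(\epsilon)/\epsilon$ tends to the minimum of $\|\nu_\pi\|_*$ over policies with $\Delta_\pi=0$.*

The number $\eta$ collects approximation and optimization error. A maximizer meets the hypothesis of (a) whenever a single feasible model does. For compact $\mathcal S$ and continuous $d^*$, Theorem 2(a) shows that universal encoders with the max head supply such a model for all $\epsilon,\eta>0$.

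**Relation to the QRL theorem.** The function approximation theorem of Wang et al. is the deterministic case of (b) with $t=\sqrt\epsilon$; their feasibility lemma gives $\eta=0$. Their proof also uses $c\ge1$, implicitly. Under deterministic dynamics, parts (a) and (c) apply to their original mean-square objective.

### 3.2 A Sample-Based Implementation

We observe $n$ independent tuples $(s,a,c(s,a),s')$ with $(s,a)\sim\mu$, and $M$ independent pairs from $\rho$. Each tuple has only one successor. Write $\hat{\mathbb E}$ for empirical means.

Fix any norm $|\cdot|$ on $\mathbb R^k$. From now on $\|\cdot\|$ is the $L^2(\mu)$ norm, with $|\cdot|$ applied to vector values. We estimate the drift $m_\theta=Pf-f$ from a class $\mathcal U$ of maps $u:\mathcal S\times\mathcal A\to\mathbb R^k$.

- **(A0) Size and scale.** $|\Theta|,|\mathcal U|\le N$. All heads are convex and satisfy $q(z,y)\le|z-y|$. Also $d_\theta,d^*\le D$, $|u|\le B$, and $|f(s')-f(s)|\le B$ almost surely.
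- **(A1) Drifts.** For each $\theta\in\Theta$, some $u_\theta\in\mathcal U$ has $\|u_\theta-m_\theta\|\le\alpha$.
- **(A2) Values.** Some $\theta^\circ\in\Theta$ has $\|v_{\theta^\circ}\|\le\alpha$ and $\mathbb E_\rho(d^*-d_{\theta^\circ})_+\le\eta$.

**Transition loss.** For the max head the natural norm is $\ell_\infty$, and passing through Euclidean least squares can lose a factor $\sqrt k$. We use pairwise tests instead. Choose, measurably in $z$, a linear functional $J(z)$ of dual norm $|z|$ with $J(z)\cdot z=|z|^2$. Define
$$\mathcal L(\theta,u)=\max_{u'\in\mathcal U}\hat{\mathbb E}\Big[2J(u'-u)\cdot\big(f(s')-f(s)-u\big)-|u'-u|^2\Big],$$
with $u,u'$ evaluated at $(s,a)$. For the Euclidean norm this is the excess squared loss of $u$.

**Full objective.** With $v_{\theta,u}=(q(f(s),f(s)+u(s,a))-c(s,a))_+$, solve
$$\max_{\theta\in\Theta,\ u\in\mathcal U}\hat{\mathbb E}\,d_\theta\qquad\text{subject to}\qquad\hat{\mathbb E}\,v_{\theta,u}^2\le\epsilon^2,\quad\mathcal L(\theta,u)\le\epsilon^2.\tag{4}$$

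**Theorem 4 (Finite Samples).** *There are absolute constants $C_0,C$ with the following property. Assume (A0)–(A2), let $0<\delta\le1/2$ and $\iota=\log(N/\delta)$, and take $\epsilon\ge C_0(\alpha+B\sqrt{\iota/n})$. With probability at least $1-\delta$, (4) is feasible and every solution satisfies*
$$\mathbb E_\rho|d_{\hat\theta}-d^*|\le C\Big(\Psi(\epsilon)+\eta+\frac{D\iota}{M}\Big).$$

The last term disappears if the objective uses $\rho$ itself. Suppose that $\alpha=\eta=0$ and that an optimal policy has energy at most $K$. The smallest allowed $\epsilon$ then gives error $O(B\sqrt{K\iota/n})$, without knowledge of $K$. No estimator has a better worst-case rate.

**Theorem 5 (Lower Bounds).** *In both parts, the MDPs are finite and share known $\mu,\rho,\Theta,\mathcal U$.*

*(a) Let $K\ge4$, $N\ge4$, $B>0$, $n\ge1$ and $L=\lfloor\log_4N\rfloor$. There is a family of MDPs satisfying (A0)–(A2) with $\alpha=\eta=0$ and some $D$, each with an optimal policy of energy at most $K$, such that every estimator $\hat d$ has*
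$$\mathbb E_\rho|\hat d-d^*|\ge\frac{B\sqrt K}{128}\min\Big\{1,\sqrt{L/n}\Big\}$$
*with probability at least $1/7$ on some member.*

*(b) Assumption (A1) cannot be dropped. For every $n$ there is a family satisfying (A0) and (A2) with $N=B=2$, $D=4$, $\alpha=\eta=0$ and optimal energy at most $9$, such that every estimator has error at least $1/4$ with probability at least $1/3$ on some member.*

### 3.3 Analyses and Comparisons via a Noisy Hypercube

Let $\mathcal S=\{0,1\}^k$. Action $i$ costs $1$. It flips bit $i$ with probability $p_i\in[1/2,1]$ and otherwise does nothing. Let $\mu$ and $\rho$ be uniform.

The encoder $f(s)=(s_i/p_i)_i$ with the $\ell_1$ head has zero violation. Its distance $\sum_{i:s_i\ne g_i}1/p_i$ is the cost of correcting the bits in order. By Theorem 1, that policy is optimal and this distance is $d^*$. We compare three programs, each over an unrestricted family.

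**QRL.** At $\epsilon=0$ it returns the Hamming distance. If all $p_i=1/2$, its mean error is $k/2$.

**Bellman constraints with independent goals.** Maximize $\mathbb E_\rho d$ over quasimetrics subject to
$$\mathbb E_{(s,a)\sim\mu,\ g\text{ uniform}}\big(d(s,g)-1-\mathbb E[d(s',g)\mid s,a]\big)_+^2\le\epsilon^2 .$$
Consider $d=d^*+\epsilon2^{k/2}\mathbf 1\{s\ne g\}$. Its residual is at most $\epsilon2^{k/2}$, and is positive only when $g$ is $s$ with bit $a$ flipped. That event has probability $2^{-k}$, so $d$ is feasible. Every maximizer therefore has mean error at least $\epsilon2^{k/2-1}$.

**Convex QRL.** When the policy above comes to bit $i$, its state is uniform and independent of the event $s_i\neq g_i$. Hence $\nu_\pi(x,i)=2^{-k}/(2p_i)\le k\,\mu(x,i)$. By Theorem 3(c), the mean error is at most $k\epsilon$.

The gap arises because one evaluation of $q$ bounds the Bellman residual for all goals at once.

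### 3.4 Extensions to Q-Functions and Policies

**Q-functions.** Let $Q^*(s,a;g)=-c(s,a)-\mathbb E[d^*(s',g)\mid s,a]$ and $Q_\theta(s,a;g)=-c(s,a)-q(Pf(s,a),f(g))$, with $q$ convex. Fix a law of $(s,a,g)$, and let $\rho$ be the induced law of $(s',g)$. For feasible $\theta$, Jensen's inequality and Lemma 7 in Appendix B give
$$\mathbb E(Q^*-Q_\theta)_+\le\mathbb E_\rho(d_\theta-d^*)_+\le\Psi(\epsilon).$$
Use $-\mathbb EQ_\theta$ as the objective in (2). Since $|x|=2x_+-x$, any feasible model with objective at least $-\mathbb EQ^*-\eta$ satisfies $\mathbb E|Q_\theta-Q^*|\le2\Psi(\epsilon)+\eta$.

**Policies.** A greedy policy may leave the region covered by the data. Regularization lets us avoid any coverage assumption on the learned policy. Let $\mathcal A$ be finite, $c$ known and $\lambda>0$. For a distribution $p$ on $\mathcal A$, put
$$c_\lambda(s,p)=\sum_ap_ac(s,a)+\lambda\,\mathrm{KL}(p\,\|\,\mathrm{unif}),\qquad T(s,p)=f(s)+\sum_ap_au(s,a).$$
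Let $d^\pi_\lambda$, $d^*_\lambda$ and $\Delta_{\lambda,\pi}$ refer to the MDP with actions $p$ and costs $c_\lambda$. Define
$$\bar v_{\theta,u}(s)=\max_p\big(q(f(s),T(s,p))-c_\lambda(s,p)\big)_+,$$
$$\hat\pi(\cdot\mid s,g)=\arg\min_p\big\{c_\lambda(s,p)+q(T(s,p),f(g))\big\}.$$
Let $\mathsf P^\pi$ be the law of the goal and the trajectory up to time $\tau$, when $(s_0,g)\sim\rho$.

**Theorem 6 (Policy Recovery).** *Assume (A0), (A1) and $d^*_\lambda\le D$. Suppose some $(\theta^\circ,u^\circ)\in\Theta\times\mathcal U$ has $\|u^\circ-m_{\theta^\circ}\|\le\alpha$, $\|\bar v_{\theta^\circ,u^\circ}\|\le\alpha$ and $\mathbb E_\rho(d^*_\lambda-d_{\theta^\circ})_+\le\eta$. Solve (4) with $\bar v$ in place of $v$ and $\epsilon$ as in Theorem 4. With probability at least $1-\delta$, for every stationary policy $\pi$ of finite energy,*
$$\mathrm{KL}(\mathsf P^\pi\,\|\,\mathsf P^{\hat\pi})\le\frac C\lambda\Big(\Delta_{\lambda,\pi}+\epsilon\sqrt{K_\pi}+\eta+\frac{D\iota}M\Big).$$

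By Pinsker's inequality, $\hat\pi$ reaches its goal within any given cost budget with probability at least that of $\pi$ minus $\sqrt{\mathrm{KL}/2}$. For finite $\mathcal S$, Theorem 2(a) applied to the regularized MDP gives a pair $(\theta^\circ,m_{\theta^\circ})$ for which all three errors in the hypothesis vanish.

## 4. Related Work

**Quasimetric approaches to RL.** The maximization objective, the goal-free constraint and the use of a latent transition model come from Wang et al. (2023). On stochastic data, their constraint yields shortest paths in the graph of observed transitions (Chowdhury et al., 2026). Yamada et al. (2026) develop other local constraints for deterministic systems. The closest stochastic result is that of Myers et al. (2025). They prove pointwise convergence to an optimal successor distance, using exact goal-wise backups and full coverage. Theorems 3 and 4 treat expected costs and give rates under function approximation and partial coverage.

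**Expected latents and embeddings.** Wan et al. (2019) show that expectation models suffice for values that are linear in the features. Boock et al. (2026) express the hitting times of a fixed policy as linear functionals of latent displacements, assuming linear latent dynamics. We need only an inequality, which leads to convexity and to optimal values. Theorem 2(a) uses Fréchet's embedding, known in search as the landmark heuristic (Goldberg and Harrelson, 2005). Theorem 2(b) adapts the classical moment-curve and Radon arguments for neighborly polytopes (Gale, 1963).

**Linear programming.** Deriving an $L^1$ bound from feasibility and near-maximality is the basic argument of approximate linear programming (de Farias and Van Roy, 2003). Desai et al. (2012) allow a violation budget in the single-task program. The flow problem (3) is of the congestion type studied by Beckmann et al. (1956).

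**Offline RL.** Yin et al. (2022) treat tabular stochastic shortest paths with one goal. Zhu and Zhang (2023) treat many goals with function approximation, under coverage imposed goal by goal; their approximation assumptions differ from ours. Our transition loss follows the excess-loss device of Antos et al. (2008) and estimation by pairwise tests (Baraud, 2021). Theorem 5(b) uses the hidden-subset idea of Foster et al. (2022). Regularization as a route to policies under partial coverage appears in Zhan et al. (2022) and Uehara et al. (2023).

## 5. Implications

The QRL principle extends to stochastic environments once the head is convex and the constraint is placed at the mean next latent. Several questions remain.

**Data collection.** For a flow $\nu$ of mass $H$, the energy is at least $H^2$, with equality at $\mu=\nu/H$. This suggests sampling transitions in proportion to optimal traffic. Doing so online is open.

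**Computation.** Our finite-sample results assume that (4) can be solved, and we report no experiments. The head in Theorem 2(b) has few inputs but may be expensive to evaluate.

**Sharper policy bounds.** Theorem 6 concerns the regularized problem, and we do not claim that its rate is optimal.

## Appendix A. Discussions and Generalizations

**Restricted goals.** Under continuous noise, individual states may be unreachable. Theorems 3(a), 3(b), 4 and 6 hold with the same proofs if $g$ ranges only over a set of reachable goals that carries $\rho$. A target region can be made into one goal state by the augmentation of Wang et al. (2023, Appendix A).

**Transformed objectives.** Implementations of QRL maximize $\mathbb E\phi(d_\theta)$. If $\phi$ is nondecreasing and $1$-Lipschitz, then $(\phi(d_\theta)-\phi(d^*))_+\le(d_\theta-d^*)_+$. So Theorem 3(a) holds with $\phi(d_{\hat\theta})$ and $\phi(d^*)$ in both hypothesis and conclusion.

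**Action sets.** The constructions below list actions state by state. Repeating actions gives a common action space.

## Appendix B. Proofs

### B.1 A Local-to-Global Lemma

**Lemma 7.** *Let the head be convex or the dynamics deterministic. If $\mathbb E^\pi\tau<\infty$ from $(s,g)$, then*
$$d_\theta(s,g)\le d^\pi(s,g)+\mathbb E^\pi\sum_{t<\tau}v_\theta(s_t,a_t).\tag{5}$$
*Consequently, $\mathbb E_\rho(d_\theta-d^*)_+\le\Psi(\|v_\theta\|)$.*

*Proof.* Put $h=d_\theta(\cdot,g)$, a bounded function. For every $(x,a)$,
$$h(x)\le q(f(x),Pf(x,a))+q(Pf(x,a),f(g))\le c(x,a)+v_\theta(x,a)+Ph(x,a).$$
The last step uses Jensen's inequality, which is an equality under deterministic dynamics. Iterating gives, for each integer $j$,
$$h(s)\le\mathbb E^\pi\Big[\sum_{t<\tau\wedge j}(c+v_\theta)(s_t,a_t)+h(s_{\tau\wedge j})\Big].$$
As $j\to\infty$, $h(s_{\tau\wedge j})\to h(g)=0$ boundedly. This proves (5).

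Now let $\|\nu_\pi\|_*<\infty$. Then $\nu_\pi$ has finite mass, so (5) holds $\rho$-almost everywhere. Subtract $d^*$ from both sides. The right side stays nonnegative, so it bounds $(d_\theta-d^*)_+$. Averaging,
$$\mathbb E_\rho(d_\theta-d^*)_+\le\Delta_\pi+\int v_\theta\,d\nu_\pi\le\Delta_\pi+\|v_\theta\|\,\|\nu_\pi\|_*.$$
Take the infimum over $\pi$. ∎

### B.2 Theorem 1: Soundness-Convexity Equivalence

Convex heads are sound by (5).

Conversely, let $q$ be sound. Fix $z_1,z_2,y$ and $p\in[0,1]$, and put $z=pz_1+(1-p)z_2$. Take four states $s,s_1,s_2,g$ with latents $z,z_1,z_2,y$. From any state $x$, allow a deterministic move to any $x'$ at cost $q(f(x),f(x'))$. At $s$, add a zero-cost action leading to $s_1$ with probability $p$ and to $s_2$ otherwise. The mean next latent of this action is $z$, so $v_\theta\equiv0$. Soundness gives
$$q(z,y)\le d^*(s,g)\le p\,q(z_1,y)+(1-p)\,q(z_2,y).\qquad∎$$

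### B.3 Theorem 2: Representation

**(a)** Inequality (1), applied to each $g_j$, gives $v_\theta\equiv0$. Hence $d_\theta\le d^*$ by Theorem 1. Also
$$d_\theta(s,g)\ge d^*(s,g_j)-d^*(g,g_j),$$
which gives $d_\theta=d^*$ when $g=g_j$.

In the compact case, uniform continuity provides finitely many goals such that each $g$ has a $g_j$ with $\sup_s|d^*(s,g_j)-d^*(s,g)|\le\eta/2$. Taking $s=g$ shows that $d^*(g,g_j)\le\eta/2$. The display then gives $d_\theta\ge d^*-\eta$. The perturbation claim holds because the max head is $1$-Lipschitz in each argument for $\ell_\infty$.

**(b), construction.** Assign distinct reals $t_s$ to the states, and set $f(s)=(t_s,t_s^2,\dots,t_s^{2b})$. Fix $g$ and a nonempty set $I$ of at most $b$ states. Interpolate $d^*(\cdot,g)$ on $I$ by a polynomial of degree less than $b$, and subtract a large multiple of $\prod_{x\in I}(t-t_x)^2$. The result has degree at most $2b$. It therefore defines an affine function $\ell_{I,g}$ on $\mathbb R^{2b}$ with $\ell_{I,g}(f(s))\le d^*(s,g)$ for all $s$, and equality on $I$. Put
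$$h_g=\max_I\ell_{I,g},\qquad q(z,y)=\max_g\big(h_g(z)-h_g(y)\big)_+.$$
Then $q$ is a convex head, and $h_g(f(s))=d^*(s,g)$.

If $I$ is the support of $P(\cdot\mid s,a)$, then
$$h_g(Pf(s,a))\ge\ell_{I,g}(Pf(s,a))=\mathbb E[d^*(s',g)\mid s,a].$$
So (1) gives $v_\theta\equiv0$, and hence $d_\theta\le d^*$. Finally, $d_\theta(s,g)\ge h_g(f(s))-h_g(f(g))=d^*(s,g)$.

**(b), lower bound.** Take states $x_1,\dots,x_{2b+1}$, and states $s_I,g_I$ for each nonempty index set $I$ of size at most $b$. The actions are as follows.

- At $s_I$, every distribution on $\{x_i:i\in I\}$ is an action of cost $1$.
- At $x_i$, one can move to $g_I$ at cost $2$ if $i\in I$, and at cost $1$ otherwise.
- From every state, one can move to any state at cost $3$.

Then $d^*(s_I,g_I)=3$, and $d^*(x_j,g_I)=1$ for $j\notin I$.

Suppose an exact model with a convex head has $k\le2b-1$. Radon's theorem splits any $k+2$ or more indexed points of $\mathbb R^k$ into two groups whose convex hulls meet. Apply it to the points $f(x_i)$, and let $I$ index the smaller group. Then $|I|\le b$, and $\sum_{i\in I}p_if(x_i)=\sum_{j\notin I}p'_jf(x_j)$ for some probability vectors $p,p'$. Zero violation at $(s_I,p)$ and convexity give
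$$3=d_\theta(s_I,g_I)\le1+q\Big(\sum_{j\notin I}p'_jf(x_j),f(g_I)\Big)\le1+\sum_{j\notin I}p'_jd_\theta(x_j,g_I)=2,$$
a contradiction. ∎

### B.4 Theorem 3: Function Approximation

**(a)** Put $X=d_{\hat\theta}-d^*$. Lemma 7 gives $\mathbb EX_+\le\Psi(\epsilon)$. Hence $\mathbb E|X|=2\mathbb EX_+-\mathbb EX\le2\Psi(\epsilon)+\eta$.

**(b)** Here $v_{\hat\theta}\le\epsilon c$, so (5) gives $d_{\hat\theta}\le(1+\epsilon)d^*$. The nonnegative variable $(1+\epsilon)d^*-d_{\hat\theta}$ has mean at most $\epsilon\,\mathbb Ed^*+\eta$. Apply Markov's inequality.

**(c)** Let $\Pi_0$ be the finite set of deterministic stationary goal-conditioned policies whose expected hitting times are all finite. For strictly positive costs, some member of $\Pi_0$ is optimal at every pair (Bertsekas and Tsitsiklis, 1991). Adding $\kappa$ to the costs and letting $\kappa\downarrow0$ extends this to nonnegative costs.

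Let $\mathcal N$ be the convex hull of the flows of $\Pi_0$. Every element of $\mathcal N$ is the flow of a policy that draws a member of $\Pi_0$ at the start. Write $d^*_v$ for the optimal distance under costs $c+v$. The bilinear minimax theorem on compact convex sets gives
$$\max_{v\ge0,\ \|v\|\le\epsilon}\mathbb E_\rho d^*_v=\max_{v\ge0,\ \|v\|\le\epsilon}\ \min_{\nu\in\mathcal N}\int(c+v)\,d\nu=\min_{\nu\in\mathcal N}\Big\{\int c\,d\nu+\epsilon\|\nu\|_*\Big\}\ge\mathbb E_\rho d^*+\Psi(\epsilon).\tag{6}$$

Let $v$ attain the maximum. Apply Theorem 2(a) to the costs $c+v$, with every state as a goal. This gives a model in $\Theta$ with $d_\theta=d^*_v$, whose violation for the original costs is at most $v$. It is feasible, and its objective is at least $\mathbb Ed^*+\Psi(\epsilon)$.

By Lemma 7, every feasible model has $\mathbb EX\le\mathbb EX_+\le\Psi(\epsilon)$. So the model just constructed is a solution, (6) is an equality, and every solution has $\mathbb EX=\mathbb EX_+=\Psi(\epsilon)$. Thus $\mathbb E|X|=\Psi(\epsilon)$.

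For the limit, note first that $\Psi(\epsilon)/\epsilon\le\|\nu_\pi\|_*$ whenever $\Delta_\pi=0$. Let $\nu_\epsilon$ attain the last minimum in (6). Its suboptimality is at most $\Psi(\epsilon)$, which tends to $0$, and $\|\nu_\epsilon\|_*\le\Psi(\epsilon)/\epsilon$. By compactness of $\mathcal N$, some flow of zero suboptimality has norm at most $\liminf_{\epsilon\downarrow0}\Psi(\epsilon)/\epsilon$. The two bounds prove the claim. ∎

### B.5 Theorem 4: Finite Samples

Let $r=B\sqrt{\iota/n}$. The letter $C$ denotes absolute constants independent of $C_0$, and we take $C_0\ge1$.

**Step 1: concentration.** Fix $(\theta,u,u')$. Let $W$ be the expression averaged in $\mathcal L$, and put $\xi=\|u'-u\|$. By (A0), $|W|\le6B|u'-u|\le12B^2$, so $\mathbb EW^2\le36B^2\xi^2$. Bernstein's inequality gives
$$|\hat{\mathbb E}W-\mathbb EW|\le C(\xi r+r^2)\le\xi^2/2+Cr^2.\tag{7}$$
For a variable $Z\in[0,R]$ sampled $j$ times, it also gives
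$$\mathbb EZ\le2\hat{\mathbb E}Z+CR\iota/j,\qquad\hat{\mathbb E}Z\le2\mathbb EZ+CR\iota/j.\tag{8}$$
Apply (8) to each $v_{\theta,u}^2\in[0,B^2]$, and to each $(d_\theta-d^*)_+$ and $(d^*-d_\theta)_+$, which lie in $[0,D]$. There are $O(N^3)$ inequalities in all. By a union bound they hold together with probability at least $1-\delta$. We work on this event.

**Step 2: the loss controls the drift.** Conditioning on $(s,a)$,
$$\mathbb EW=2\,\mathbb E[J(u'-u)\cdot(m_\theta-u)]-\xi^2=\xi^2+2\,\mathbb E[J(u'-u)\cdot(m_\theta-u')].$$
The first form, Cauchy–Schwarz and (7) give $\hat{\mathbb E}W\le2\xi\|m_\theta-u\|-\xi^2/2+Cr^2$. Maximizing over $\xi$,
$$\mathcal L(\theta,u)\le2\|m_\theta-u\|^2+Cr^2.\tag{9}$$
The second form, with $u'=u_\theta$, gives
$$\mathcal L(\theta,u)\ge\xi^2/2-2\xi\alpha-Cr^2\ge\xi^2/4-4\alpha^2-Cr^2.$$
Since $\|u-m_\theta\|\le\xi+\alpha$ and $\alpha+r\le\epsilon$,
$$\mathcal L(\theta,u)\le\epsilon^2\quad\Longrightarrow\quad\|u-m_\theta\|\le C\epsilon.\tag{10}$$

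**Step 3: feasibility.** The triangle inequality and $q(z,y)\le|z-y|$ imply
$$|v_{\theta,u}-v_\theta|\le|u-m_\theta|.\tag{11}$$
Take $u^\circ=u_{\theta^\circ}$. Then $\|v_{\theta^\circ,u^\circ}\|\le2\alpha$, so $\hat{\mathbb E}v^2_{\theta^\circ,u^\circ}\le8\alpha^2+Cr^2$ by (8). Also $\mathcal L(\theta^\circ,u^\circ)\le2\alpha^2+Cr^2$ by (9). For $C_0$ large enough, this pair is feasible.

**Step 4: overestimation.** For any feasible pair, (8), (10) and (11) give $\|v_\theta\|\le C\epsilon$. By (3), $\Psi(C\epsilon)\le C\Psi(\epsilon)$ for $C\ge1$. Lemma 7 therefore gives $\mathbb E_\rho(d_{\hat\theta}-d^*)_+\le C\Psi(\epsilon)$.

**Step 5: underestimation.** Optimality gives $\hat{\mathbb E}d_{\hat\theta}\ge\hat{\mathbb E}d_{\theta^\circ}$, and hence
$$\hat{\mathbb E}(d^*-d_{\hat\theta})_+\le\hat{\mathbb E}(d_{\hat\theta}-d^*)_++\hat{\mathbb E}(d^*-d_{\theta^\circ})_+.$$
Applying (8) to all three terms,
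$$\mathbb E_\rho(d^*-d_{\hat\theta})_+\le4\,\mathbb E_\rho(d_{\hat\theta}-d^*)_++4\eta+CD\iota/M.\tag{12}$$
Together with Step 4, this proves the theorem. ∎

### B.6 Theorem 5: Lower Bounds

Both constructions use $k=1$, the head $(z-y)_+$, and a law $\rho$ with a single goal $g$. Every state other than $g$ has one action. From $g$ one can move to any state, and these moves have $\mu$-measure zero. The pairs drawn from $\rho$ carry no information about the MDP.

**(a)** Put $H=\lfloor\sqrt K/2\rfloor\ge\sqrt K/4$ and $\gamma=\frac14\min\{1,\sqrt{L/n}\}$. Every action costs $B/2$. There are states $x_{j,i},y_{j,i}$ for $1\le j\le L$ and $1\le i\le H$, and we set $x_{j,0}=g$.

The MDPs are indexed by $\sigma\in\{\pm1\}^L$. State $x_{j,i}$ moves to $y_{j,i}$ with probability $\frac12+\gamma\sigma_j$, and to $x_{j,i-1}$ otherwise. State $y_{j,i}$ moves to $x_{j,i-1}$. Let $\mu$ be uniform on these $2LH$ states, and let $\rho$ be uniform on the pairs $(x_{j,H},g)$.

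The function $f_\sigma=d^*_\sigma(\cdot,g)$ is given by
$$f_\sigma(x_{j,i})=\tfrac B2\,i\,\big(\tfrac32+\gamma\sigma_j\big),\qquad f_\sigma(y_{j,i})=\tfrac B2+f_\sigma(x_{j,i-1}).$$
Let $\Theta$ consist of these $2^L$ encoders. Let $\mathcal U$ consist of the drifts of each encoder in each MDP, set to zero at $g$, so that $|\mathcal U|\le4^L\le N$. All sampled latent steps have size at most $B$. In MDP $\sigma$, the drift of $f_\sigma$ is $-B/2$ away from $g$. Thus (A0)–(A2) hold with $\alpha=\eta=0$. The optimal flow is at most $1/L$ at each state. Its density is therefore at most $2H$, and its energy at most $K$.

The two possible values of $d^*(x_{j,H},g)$ differ by $\Gamma=BH\gamma$. Clip each estimate to the interval between them. This cannot increase the error, and it makes the error at most $\Gamma$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between their data laws is
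$$\frac n{2L}\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{8n\gamma^2}L\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors at that coordinate therefore sum to at least $\Gamma/2$. Averaging over coordinates and signs, some $\sigma$ has expected error at least $\Gamma/4$. A variable in $[0,\Gamma]$ with such a mean is at least $\Gamma/8$ with probability at least $1/7$. Finally, $\Gamma/8$ is at least the stated bound.

**(b)** Take unit costs and states $s_0,y,g$ and $x_{i,\pm}$ for $1\le i\le R=2n^2$. Let $\rho$ be the point mass at $(s_0,g)$. Let $\mu$ put mass $1/3$ on $s_0$, mass $1/3$ on $y$, and mass $1/3$ uniformly on the $x$-states. State $y$ always moves to $g$.

- In $\mathcal M_0$, state $s_0$ moves to a uniform $x$-state. Each $x$-state moves to $g$ or $y$ by a fair coin. So $d^*(s_0,g)=5/2$.
- In $\mathcal M_\sigma$, for $\sigma\in\{\pm\}^R$, state $s_0$ moves to $x_{i,\sigma_i}$ with $i$ uniform. State $x_{i,\sigma_i}$ moves to $g$, and $x_{i,-\sigma_i}$ moves to $y$. So $d^*(s_0,g)=2$.

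Let $\mathcal U=\{0\}$. Take two encoders, with values $(\frac52,\frac32,1,0)$ and $(2,1,1,0)$ on $(s_0,x,y,g)$. They satisfy (A2) with $\alpha=\eta=0$ in $\mathcal M_0$ and in every $\mathcal M_\sigma$, respectively. Assumption (A0) holds with the stated constants. The optimal energies are $27/4$ and $9$.

Each sample involves at most one index $i$. The sample types and indices have the same law in all these MDPs. If no index repeats, then conditionally on the types and indices, the data have the same law under $\mathcal M_0$ as under $\mathcal M_\sigma$ with $\sigma$ uniform. A repeat has probability at most $n^2/(2R)\le1/3$. So the test that compares $\hat d(s_0,g)$ with $9/4$ has error probabilities summing to at least $2/3$. A wrong answer means an estimation error of at least $1/4$, which proves the claim. ∎

### B.7 Theorem 6: Policy Recovery

We have $0\le\bar v_{\theta,u}\le B$. Steps 1 and 2 of Appendix B.5 therefore apply with $\bar v$ and $d^*_\lambda$. By (8) and (9), $(\theta^\circ,u^\circ)$ is feasible, so (12) holds with $d^*_\lambda$.

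Fix a solution $(\theta,u)$, and write $d=d_\theta$, $\bar v=\bar v_{\theta,u}$ and $e=|u-m_\theta|$. By (8) and (10), $\|\bar v+e\|\le C\epsilon$.

Fix $s$ and $g$, and let $F(p)=c_\lambda(s,p)+q(T(s,p),f(g))$. Write $F=G+\lambda\Omega$, where $\Omega(p)=\sum_ap_a\log p_a$ and $G$ is convex and Lipschitz. The minimizer $\hat p=\hat\pi(\cdot\mid s,g)$ is unique. It has full support, because $\Omega$ has inward slope $-\infty$ at the boundary of the simplex. Optimality along the segment from $\hat p$ to $p$, with convexity of $G$, gives
$$0\le G(p)-G(\hat p)+\lambda\nabla\Omega(\hat p)\cdot(p-\hat p)=F(p)-F(\hat p)-\lambda\,\mathrm{KL}(p\|\hat p).$$
The triangle inequality through $T(s,\hat p)$ gives $d(s,g)\le\bar v(s)+F(\hat p)$. Convexity, (A0) and Jensen's inequality give
$$q(T(s,p),f(g))\le\sum_ap_a\big(e(s,a)+\mathbb E[d(s',g)\mid s,a]\big).$$
Combining these three inequalities,
$$d(s,g)+\lambda\,\mathrm{KL}(p\|\hat p)\le c_\lambda(s,p)+\bar v(s)+\sum_ap_a\big(e(s,a)+\mathbb E[d(s',g)\mid s,a]\big).$$

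Take $p=\pi(\cdot\mid s,g)$ and iterate as in Lemma 7. By the chain rule, the expected sum of the one-step divergences is the divergence $\mathrm{KL}_{s,g}$ between the two trajectory laws started from $(s,g)$. Hence, $\rho$-almost everywhere,
$$d(s,g)-d^*_\lambda(s,g)+\lambda\,\mathrm{KL}_{s,g}\le d^\pi_\lambda(s,g)-d^*_\lambda(s,g)+\mathbb E^\pi\sum_{t<\tau}(\bar v+e)(s_t,a_t).$$
The right side is nonnegative, and its $\rho$-mean is at most $\Lambda=\Delta_{\lambda,\pi}+C\epsilon\sqrt{K_\pi}$. Dropping the divergence gives $\mathbb E_\rho(d-d^*_\lambda)_+\le\Lambda$. Keeping it and using (12) gives
$$\lambda\,\mathrm{KL}(\mathsf P^\pi\|\mathsf P^{\hat\pi})\le\Lambda+\mathbb E_\rho(d^*_\lambda-d)_+\le5\Lambda+4\eta+CD\iota/M.\qquad∎$$
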